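\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\AS}{{\rm a.s.}}
\newcommand{\Exp}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\He}{{\rm He}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\title{Short proofs of strong approximations for partial sums, counting
and Vervaat processes under power law memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
For a square integrable function of Hermite rank one of a long memory
Gaussian moving average, Cs\'aki, Cs\"org\H{o} and Kulik gave three strong
approximations in terms of one fractional Brownian motion: for the partial
sums, for their counting process when the mean is positive, and for the
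Vervaat process when the summands are nonnegative. We give short,
self-contained proofs of all three, with the same rates. Their standing
assumption, that the slowly varying factor of the covariance is constant,
is relaxed to a summability condition. An example shows that mere
convergence of this factor is not enough. The proofs use a coupling by
added noise, one chaining estimate, and a formula for the Vervaat process
as a maximum.
\end{quotation}

\section{Introduction}

Let $\{\xi_k,\,k\in\mathbb Z\}$ be independent standard normal random
variables, fix $0<\alpha<1$, and consider the moving average
\begin{equation}\label{linear}
\eta_j=\sum_{k=0}^\infty\psi_k\xi_{j-k},\qquad
\psi_k\sim k^{-(1+\alpha)/2}\quad(k\to\infty).
\end{equation}
Write $r_k=\Exp(\eta_0\eta_k)$, $\sigma^2=r_0$ and
$\tilde\eta_j=\eta_j/\sigma$. Comparing $r_k=\sum_j\psi_j\psi_{j+k}$ with
an integral gives the familiar relation
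\begin{equation}\label{cov}
\rho_k:=r_k/\sigma^2=k^{-\alpha}L(k),\qquad L(k)\to b_\alpha/\sigma^2,
\end{equation}
where $b_\alpha=\int_0^\infty (x(1+x))^{-(1+\alpha)/2}\,dx$. Thus the
sequence is long range dependent (LRD).

Let $Y_j=G(\tilde\eta_j)$ have mean $\mu$ and finite variance, and suppose
that $G$ has Hermite rank one, that is,
$J_1:=\Exp(Y_0\tilde\eta_0)\ne0$. Cs\'aki, Cs\"org\H{o} and Kulik
\cite{CCK} studied the partial sums of the $Y_j$, their counting process
and the associated Vervaat process, under the standing assumption that $L$
is constant. The purpose of this note is to prove their three main theorems
by elementary means.

\subsection{Bahadur-Kiefer and Vervaat processes}

A process with positive drift and its inverse fluctuate in opposite
directions, and the fluctuations cancel to first order. For the empirical
distribution function, what is left over was studied by Bahadur
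\cite{Bahadur} and Kiefer \cite{Kiefer}. Vervaat \cite{Vervaat} showed, for
nondecreasing processes satisfying a functional limit theorem with a
continuous limit, that the integral of this remainder behaves like half the
square of the original fluctuation. For i.i.d.\ summands under moment
conditions, strong approximations of the counting process are due to
Horv\'ath \cite{Horvath}, and those of the Vervaat process to Cs\'aki,
Cs\"org\H{o}, Rychlik and Steinebach \cite{CCRS}.

\subsection{Partial sums and counting processes with long memory}

The only earlier proof of the LRD theorems that we know is the one in
\cite{CCK}. It takes the fractional Brownian motion from Oodaira
\cite{Oodaira} and Wang, Lin and Gulati \cite{WLG}. It removes the
nonlinear part of $G$ by a moment bound of Taqqu \cite{Taqqu77} and a
strong law of Lai and Stout \cite{LaiStout}. The counting process is then
treated with an inequality from \cite{Horvath}, the law of the iterated
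logarithm and Ortega's theorem on increments \cite{Ortega}. Finally, these
estimates are inserted into a three-term identity from \cite{CCRS}. Cs\'aki
and Cs\"org\H{o} \cite{CC} later built on the first two theorems. For other
rates of approximation of moving averages by fractional Brownian motion,
see Konstantopoulos and Sakhanenko \cite{KS}.

We use none of these results. Our argument has three steps.

\begin{enumerate}
\item {\it Coupling by added noise.} The error allowed in the theorems is
never below $T^{1/2}$, so a crude coupling suffices. After short memory
noise is added to each, $\{\eta_j\}$ and a multiple of fractional Gaussian
noise have exactly the same law, and we set them equal. This device was
used for log-correlated fields by Junnila, Saksman and Webb
\cite[Lemmas 3.2--3.4]{JSW}. Here the noise exists by diagonal dominance.

\item {\it One chaining estimate.} Kolmogorov's classical argument
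(cf.\ \cite[Chapter I]{RY}), run on $[0,T]$, controls the approximation
error as well as the growth and the increments of fractional Brownian
motion. The nonlinear part of $G$ enters only through its variance, as in
Taqqu's reduction principle \cite{Taqqu75}.

\item {\it Comparison with a line.} Near time $t$, the normalized partial
sum path is close to a line of slope one. The counting process is the point
where the path crosses level $t$, and the Vervaat process is the maximum of
a signed area. Both change little when the path is replaced by the line.
The area formula is the equality case of Young's inequality, and it also
underlies the identity in \cite{CCRS}. Reading it as a maximum is the
convex duality known for integrated quantile functions (see, e.g.,
\cite{GB}).
\end{enumerate}

The coupling needs a little more than (\ref{linear}). We assume one of two
summability conditions, (A) or (B) below, and (A) is implied by the
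standing assumption of \cite{CCK}. Some condition of this kind is
unavoidable: under (\ref{linear}) alone, even with $L(k)\to1$, the
approximation of the partial sums can fail (Proposition \ref{prop}).

Section \ref{sec:statement} contains the statements, and Section
\ref{sec:consequences} a corollary and comments on the hypotheses. The
three theorems are proved in Sections \ref{sec:p1}--\ref{sec:p3}. The
counterexample, on which those proofs do not depend, is in Section
\ref{sec:p4}.

\section{Results}

\subsection{Statements of results}\label{sec:statement}

Throughout, $\eta_j$ is as in (\ref{linear}), $Y_j=G(\tilde\eta_j)$ and
$J_1\neq0$. We label the conditions on $Y_0$ as in \cite{CCK}:
\begin{itemize}
\item[(i)] $\mu>0$;
\item[(ii)] $\Exp(Y_0^2)<\infty$;
\item[(iii)] $P(Y_0\ge0)=1$.
\end{itemize}
The two alternative conditions on the Gaussian sequence are
\begin{itemize}
\item[(A)] $\sum_{k\ge1}|r_k-b_\alpha k^{-\alpha}|<\infty$;
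\item[(B)] $\sum_{k\ge1}|\psi_k-k^{-(1+\alpha)/2}|<\infty$.
\end{itemize}
For $t\ge0$, the partial sum, counting and (unnormalized) Vervaat processes
are
\begin{align*}
S(t)&=\sum_{j=1}^{[t]}Y_j,\qquad N(t)=\inf\{s\ge1:\,S(s)>t\},\\
Z(t)&=\mu\int_0^t\bigl(S(s)+\mu N(\mu s)-2\mu s\bigr)\,ds.
\end{align*}
Put
$$
H=1-\frac\alpha2,\qquad \gamma=\max(2-2\alpha,1),\qquad
\kappa=\Bigl(\frac{2b_\alpha}{(1-\alpha)(2-\alpha)}\Bigr)^{1/2},\qquad
c=\frac{J_1\kappa}{\sigma},
$$
and note that $1/2\le\gamma/2<H<1$. By a fractional Brownian motion we
always mean a continuous centered Gaussian process $W$ on $[0,\infty)$ with
$W(0)=0$ and $\Exp(W(t)-W(s))^2=|t-s|^{2H}$.

\begin{thm}\label{main1}
Assume {\rm(ii)}, and either {\rm(A)} or {\rm(B)}. Then an enlargement of
the probability space carries a fractional Brownian motion $W$ such that,
as $T\to\infty$,
\begin{equation}\label{eq:main1}
\sup_{0\le t\le T}|S(t)-\mu t-cW(t)|=o_{\AS}(T^{\gamma/2+\delta})
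\quad\text{for every }\delta>0.
\end{equation}
\end{thm}

\begin{thm}\label{main2}
Assume {\rm(i)} and {\rm(ii)}. Let $W$ be any fractional Brownian motion
satisfying {\rm(\ref{eq:main1})}, such as the one that
{\rm Theorem \ref{main1}} provides under {\rm(A)} or {\rm(B)}. Then, for
every $\delta>0$,
\begin{equation}\label{eq:main2}
\sup_{0\le t\le T}|\mu N(\mu t)-\mu t+cW(t)|
=o_{\AS}\bigl(T^{\gamma/2+\delta}+T^{H^2+\delta}\bigr).
\end{equation}
\end{thm}

\begin{thm}\label{main3}
Assume {\rm(ii)} and {\rm(iii)}, and let $W$ again be any fractional
Brownian motion satisfying {\rm(\ref{eq:main1})}. Then, for every
$\delta>0$,
\begin{equation}\label{eq:main3}
\sup_{0\le t\le T}\Bigl|Z(t)-\frac12c^2W^2(t)\Bigr|
=o_{\AS}\bigl(T^{H+H^2+\delta}+T^{H+\gamma/2+\delta}\bigr).
\end{equation}
\end{thm}

Since $H+H^2=2-3\alpha/2+\alpha^2/4$, these are exactly the conclusions of
Theorems 2.1--2.3 of \cite{CCK}. The next statement shows that
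``(A) or (B)'' cannot simply be deleted.

\begin{prop}\label{prop}
For each $\alpha\in(0,1)$ there are weights satisfying {\rm(\ref{linear})},
with $L(k)\to1$, such that the following holds for every $G$ of Hermite
rank one satisfying {\rm(ii)}. There is no coupling with a fractional
Brownian motion $W$ and no $\varepsilon>0$ for which
$$
\sup_{0\le t\le T}|S(t)-\mu t-cW(t)|=O_{\AS}(T^{H-\varepsilon}).
$$
\end{prop}

\subsection{Consequences of Theorems \ref{main1}--\ref{main3}}
\label{sec:consequences}

For small $\delta$ the three errors are $o(T^H)$, $o(T^H)$ and $o(T^{2H})$.
As $n^{-H}W(n\,\cdot)$ has the law of $W$, we recover the weak limit
theorems of \cite{CCK}.

\begin{cor}
Assume {\rm(ii)}, {\rm(iii)}, and either {\rm(A)} or {\rm(B)}. Then, as
$n\to\infty$,
$$
\Bigl(\frac{S(nt)-\mu nt}{n^H},\ \frac{\mu N(\mu nt)-\mu nt}{n^H},\
\frac{Z(nt)}{n^{2H}}\Bigr)\Rightarrow
\Bigl(cW(t),\,-cW(t),\,\frac12c^2W^2(t)\Bigr),
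$$
with respect to uniform convergence on compact subsets of $[0,\infty)$.
\end{cor}

\begin{rem}
{\rm Section 2.1 of \cite{CCK} takes $L$ to be the constant one. This
cannot be meant at $k=1$, where it would give $\rho_1=1$. But if $L(k)$
equals any constant for all large $k$, then (\ref{cov}) gives
$r_k=b_\alpha k^{-\alpha}$ for these $k$, and (A) holds. If the convention
is applied to the weights instead, so that $\psi_k=k^{-(1+\alpha)/2}$ for
large $k$, then (B) holds. So the theorems of \cite{CCK} are covered in
both readings. If it is read only as $L(k)\to1$, or is omitted as in the
restatement \cite[Theorem B]{CC}, then (\ref{eq:main1}) is false in general,
by Proposition \ref{prop}.}
\end{rem}

\begin{rem}
{\rm Under (\ref{linear}) alone, and the respective conditions on $Y_0$,
the estimates (\ref{eq:main1})--(\ref{eq:main3}) still hold if $W$ is
replaced by the linear interpolation of $\kappa^{-1}\sum_{j=1}^n\eta_j$.
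Indeed, the proofs use only the inequality (\ref{coupling}) below, which is
then trivial, and the fact that $W$ is a continuous centered Gaussian
process with $W(0)=0$ and $\Exp(W(t)-W(s))^2\le C|t-s|^{2H}$. The last
bound follows from (\ref{cov}) and (\ref{var}).}
\end{rem}

\section{Proofs}

We write $\|\cdot\|_p$ for the $L^p$ norm, and $C$ for constants that may
change from line to line. The notation $f(T)\preceq g(T)$ means that,
almost surely, $f(T)=O(T^\delta g(T))$ as $T\to\infty$ for every
$\delta>0$. Replacing $O$ by $o$ gives the same notion. If $\{\zeta_j\}$ is
a centered stationary sequence with finite variance, then expanding the
square gives
\begin{equation}\label{var}
\Exp\Bigl(\sum_{j=m+1}^{m+n}\zeta_j\Bigr)^2
\le2n\sum_{k=0}^{n-1}|\Exp(\zeta_1\zeta_{1+k})|.
\end{equation}

\subsection{Preliminary results and proof of Theorem \ref{main1}}
\label{sec:p1}

\begin{lem}\label{lem:coupling}
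Under {\rm(A)} or {\rm(B)}, an enlargement of the probability space carries
a fractional Brownian motion $W$ such that, for all integers $0\le m<n$,
\begin{equation}\label{coupling}
\Bigl\|\sum_{j=m+1}^n\eta_j-\kappa\bigl(W(n)-W(m)\bigr)\Bigr\|_2
\le C(n-m)^{1/2}.
\end{equation}
\end{lem}

\noindent{\bf Proof.}
Assume (A). Let $W'$ be a fractional Brownian motion on an auxiliary space.
Since $\kappa^2H(2H-1)=b_\alpha$, the increments $\kappa(W'(j)-W'(j-1))$
have covariance
$$
r'_k=\frac{\kappa^2}2\bigl(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H}\bigr)
=b_\alpha k^{-\alpha}+O(k^{-\alpha-2}),\quad k\to\infty.
$$
Hence $M:=\sum_{k\in\mathbb Z}|r_k-r'_k|$ is finite. The symmetric matrix
with entries $r_{i-j}-r'_{i-j}+M1_{\{i=j\}}$ is diagonally dominant with
nonnegative diagonal, and so is positive semidefinite. Let $U'$ be a
centered Gaussian sequence with this covariance, independent of $W'$. Let
$V_j$ be i.i.d.\ centered normal variables of variance $M$, independent of
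$\{\xi_k\}$. The centered Gaussian sequences
$$
\Lambda_j=\eta_j+V_j,\qquad
\Lambda'_j=\kappa\bigl(W'(j)-W'(j-1)\bigr)+U'_j,\qquad j\ge1,
$$
both have covariance $r_k+M1_{\{k=0\}}$, so they have the same law.

Given $(\xi,V)$, draw $(W,U)$ from a regular conditional distribution of
$(W',U')$ given $\Lambda'$, evaluated at $\Lambda$. (All the path spaces
are Polish.) Then $(\Lambda,W,U)$ has the law of $(\Lambda',W',U')$. So $W$
is a fractional Brownian motion and, almost surely,
$$
\eta_j-\kappa\bigl(W(j)-W(j-1)\bigr)=U_j-V_j,\qquad j\ge1.
$$
Each of $U$ and $V$ is stationary with absolutely summable covariances.
Applying (\ref{var}) to each gives (\ref{coupling}).

Now assume (B). Put $d=(1-\alpha)/2$, and form $\eta^*_j$ from the same
$\xi_k$ with the fractional differencing weights $\psi_k^*=\Gamma(k+d)/k!$.
Its covariance is given by the classical formula (Gauss's hypergeometric
sum; cf.\ Hosking \cite{Hosking})
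$$
r^*_k=\sum_{j\ge0}\psi^*_j\psi^*_{j+k}
=\frac{\Gamma(d)\Gamma(1-2d)}{\Gamma(1-d)}\cdot
\frac{\Gamma(k+d)}{\Gamma(k+1-d)},\qquad k\ge0,
$$
in which the first factor is the beta integral $b_\alpha$. By Stirling's
formula, $r_k^*=b_\alpha k^{-\alpha}(1+O(1/k))$ and
$\psi_k^*=k^{-(1+\alpha)/2}(1+O(1/k))$. Thus $\eta^*$ satisfies (A), and we
take the $W$ constructed for it. The moving average $\eta-\eta^*$ has
absolutely summable weights by (B), hence absolutely summable covariances,
and (\ref{var}) again gives (\ref{coupling}).
\eop

The second lemma is Kolmogorov's continuity estimate on a growing interval.

\begin{lem}\label{lem:chain}
Let $p\ge1$ and $0<\theta<\beta-1/p$. If $X$ is a continuous process with
$\|X(t)-X(s)\|_p\le C|t-s|^\beta$ for all $s,t\ge0$, then
$$
K(T):=\sup_{0\le s<t\le T}\frac{|X(t)-X(s)|}{(t-s)^\theta}
\preceq T^{\beta-\theta}.
$$
\end{lem}

\noindent{\bf Proof.}
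For $k\ge0$, cut $[0,T]$ into $2^k$ equal cells, and let $M_k$ be the
largest absolute increment of $X$ across one of them. Then
$\Exp M_k\le\|M_k\|_p\le C2^{k/p}(T2^{-k})^\beta$. An interval whose ends
are endpoints of cells is the union of the maximal cells it contains, and
there are at most two of these for each $k$. By continuity,
$$
K(T)\le2\sum_{k\ge0}(T2^{-k})^{-\theta}M_k,\qquad\text{so}\qquad
\Exp K(T)\le CT^{\beta-\theta}.
$$
For $\delta>0$, the series $\sum_{j\ge0}2^{-j(\beta-\theta+\delta)}K(2^j)$
therefore has finite mean, and its terms are almost surely bounded. As $K$
is nondecreasing, the claim follows.
\eop

We use the lemma in two ways. First, put
$$
\omega(f;T,h)=\sup\{|f(t)-f(s)|:\ s,t\in[0,2T],\ |t-s|\le h\}.
$$
Since $W$ is Gaussian, the lemma applies to it with $\beta=H$ and every
$p$, hence with every $\theta\in(0,H)$. Letting $\theta\uparrow H$ in
$\omega(W;T,T^a)\le T^{a\theta}K(2T)$, we get
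\begin{equation}\label{modulus}
\omega(W;T,T^a)\preceq T^{aH}\quad(0\le a\le1),\qquad\text{and so}\quad
\sup_{0\le t\le T}|W(t)|\preceq T^H.
\end{equation}
Second, let $1/2<\beta\le1$, and let $D(0)=0,D(1),D(2),\ldots$ be random
variables. Then
\begin{equation}\label{maximal}
\|D(n)-D(m)\|_2\le C|n-m|^\beta\ \text{ for all }m,n
\quad\Longrightarrow\quad\max_{n\le T}|D(n)|\preceq T^\beta.
\end{equation}
Indeed, the linear interpolation of $D$ satisfies the same bound at real
times, with $3C$ in place of $C$. The lemma applies to it with $p=2$, and
the maximum is at most $T^\theta K(T)$.

\medskip\noindent{\bf Proof of Theorem \ref{main1}.}
Take $W$ from Lemma \ref{lem:coupling}. Put $D(t)=S(t)-\mu t-cW(t)$ and
$R_j=Y_j-\mu-J_1\tilde\eta_j$, so that for integers $n$
$$
D(n)=\sum_{j=1}^nR_j
+\frac{J_1}\sigma\Bigl(\sum_{j=1}^n\eta_j-\kappa W(n)\Bigr).
$$
By (ii), $R_j$ has an $L^2$ expansion
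$\sum_{q\ge2}J_q\He_q(\tilde\eta_j)/q!$ in Hermite polynomials. The
orthogonality relation
$\Exp(\He_p(\tilde\eta_0)\He_q(\tilde\eta_k))=1_{\{p=q\}}\,q!\,\rho_k^q$
gives
$$
|\Exp(R_0R_k)|\le\sum_{q\ge2}\frac{J_q^2}{q!}|\rho_k|^q
\le\rho_k^2\,\Var Y_0\le C(k+1)^{-2\alpha}.
$$
By (\ref{var}), then,
\begin{equation}\label{reduction}
\Exp\Bigl(\sum_{j=m+1}^{m+n}R_j\Bigr)^2\le Cn^\gamma\log(2n).
\end{equation}
In view of (\ref{coupling}) and $\gamma\ge1$, we may apply (\ref{maximal})
with every $\beta\in(\gamma/2,1)$. Hence
$\max_{n\le T}|D(n)|\preceq T^{\gamma/2}$. Finally, by (\ref{modulus}),
$$
\sup_{0\le t\le T}|D(t)-D([t])|\le|\mu|+|c|\,\omega(W;T,1)\preceq1,
$$
and (\ref{eq:main1}) follows.
\eop

\subsection{Proof of Theorem \ref{main2}}\label{sec:p2}

Replacing $G$ by $G/\mu$ divides $S$ and $c$ by $\mu$, divides $Z$ by
$\mu^2$, and makes $N(\mu\,\cdot)$ the new counting process. So we may
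assume that $\mu=1$. Put
$$
x(t)=S(t)-t=cW(t)+D(t),\qquad t\ge0.
$$
By (\ref{eq:main1}) and (\ref{modulus}),
$\sup_{[0,2T]}|D|\preceq T^{\gamma/2}$ and $\sup_{[0,2T]}|x|\preceq T^H$.
Fix $a\in(H,1)$ and let $h=T^a$. Almost surely,
$\sup_{[0,2T]}|x|<h\le T$ for all large $T$, and we consider only such $T$.
Again by (\ref{modulus}),
\begin{equation}\label{Delta}
\Delta:=\omega(x;T,h)\preceq T^{aH}+T^{\gamma/2}.
\end{equation}

From here on the argument is deterministic. For $s<0$ set $S(s)=s$ and
$x(s)=0$. Fix $t\in[0,T]$, and compare the two functions
$$
g(u)=S(t+u)-t=u+x(t+u),\qquad g_0(u)=u+x(t).
$$
By the definition of $\Delta$, and since $x(0)=0$,
\begin{equation}\label{line}
|g(u)-g_0(u)|\le\Delta\qquad\text{for }|u|\le h.
\end{equation}
The first point at which $g$ is positive is $u_*=N(t)-t$. Since $g<0$ on
$(-\infty,-h]$ and $g(h)>0$, we have $-h<u_*\le h$. Moreover
$g(u_*-)\le0<g(u_*)$, so (\ref{line}) gives
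$$
|N(t)-t+x(t)|=|g_0(u_*)|\le\Delta.
$$
Consequently
$$
\sup_{0\le t\le T}|N(t)-t+cW(t)|\le\Delta+\sup_{[0,T]}|D|
\preceq T^{aH}+T^{\gamma/2}.
$$
Letting $a\downarrow H$ along a sequence proves (\ref{eq:main2}).
\eop

\subsection{Proof of Theorem \ref{main3}}\label{sec:p3}

Since $J_1\ne0$, the variable $Y_0$ is not almost surely zero, and (iii)
implies (i). We keep the normalization $\mu=1$ and the notation of Section
\ref{sec:p2}.

Now $S$ is nondecreasing, so $N(s)$ is the length of
$\{v\ge0:\,S(v)\le s\}$. By Fubini's theorem,
$\int_0^tN(s)\,ds=\int_0^{N(t)}(t-S(v))\,dv$. Therefore
$$
Z(t)=\int_0^t(S(v)-t)\,dv+\int_0^{N(t)}(t-S(v))\,dv
=-\int_0^{u_*}g(v)\,dv.
$$
The function $g$ is nonpositive to the left of $u_*$ and positive to the
right. The same is true of $g_0$ at $-x(t)$. Both points lie in $[-h,h]$,
and so
$$
Z(t)=\max_{|u|\le h}\Bigl(-\int_0^ug(v)\,dv\Bigr),\qquad
\frac12x^2(t)=\max_{|u|\le h}\Bigl(-\int_0^ug_0(v)\,dv\Bigr).
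$$
By (\ref{line}), these maxima differ by at most $h\Delta$. Since
$x^2-c^2W^2=D\,(x+cW)$, we obtain from (\ref{modulus}) and (\ref{Delta})
\begin{align*}
\sup_{0\le t\le T}\Bigl|Z(t)-\frac12c^2W^2(t)\Bigr|
&\le h\Delta+\frac12\sup_{[0,T]}|D|\,\sup_{[0,T]}|x+cW|\\
&\preceq T^{a+aH}+T^{a+\gamma/2}.
\end{align*}
Letting $a\downarrow H$ along a sequence proves (\ref{eq:main3}).
\eop

\subsection{Proof of Proposition \ref{prop}}\label{sec:p4}

We tell two Gaussian processes apart by their quadratic variations, in the
spirit of Baxter \cite{Baxter}. Below, $c_1,c_2,c_3$ are positive
constants. With the positive decreasing weights $\psi_k^*$ from the proof
of Lemma \ref{lem:coupling}, take
$$
\psi_k=\psi_k^*\Bigl(1+\frac1{\log(k+2)}\Bigr),\qquad
X(n)=\kappa^{-1}\sum_{j=1}^n\eta_j.
$$
Then (\ref{linear}) holds. Keeping the extra factor only in the terms
$j\le k$ of $r_k=\sum_j\psi_j\psi_{j+k}$, we find
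$$
r_k-r_k^*\ge\frac{(k+1)(\psi^*_{2k})^2}{\log(k+2)}
\ge\frac{c_1(k+1)^{-\alpha}}{\log(k+2)},\qquad k\ge0.
$$
Since $\sum_k|r_k^*-r_k'|<\infty$, we have
$\sum_{i,j=1}^mr^*_{|i-j|}=\kappa^2m^{2H}+O(m)$. Together with (\ref{cov})
and (\ref{var}), this shows that for large $m$
\begin{equation}\label{excess}
1+\frac{3c_2}{\log m}\le m^{-2H}\Exp X^2(m)\le C.
\end{equation}

Let $W$ be any fractional Brownian motion on a space carrying $\{\xi_k\}$.
(A space carrying only $\{Y_j\}$ and $W$ can be so enlarged, by conditional
sampling as in Lemma \ref{lem:coupling}.) Put
$q=\lceil(\log m)^{3/\alpha}\rceil$ and, for $F=X$ or $F=W$,
$$
B_m(F)=\frac1q\sum_{i=1}^q\Bigl(\frac{F(im)-F((i-1)m)}{m^H}\Bigr)^2.
$$
In both cases the $q$ normalized increments are stationary, centered and
jointly Gaussian. Their covariances $v_{ij}$ satisfy $0\le v_{ij}\le C$ and
$\sum_{i,j}v_{ij}=m^{-2H}\Exp F^2(qm)\le Cq^{2H}$. Hence
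$$
\Var B_m(F)=\frac2{q^2}\sum_{i,j}v_{ij}^2\le Cq^{-\alpha}
\le C(\log m)^{-3}.
$$
By (\ref{excess}), $\Exp B_m(W)=1$ and Chebyshev's inequality, with
probability tending to one we have both $B_m(X)\ge1+2c_2/\log m$ and
$B_m(W)\le1+c_2/\log m$. On this event, the triangle inequality in
$\mathbb R^q$ gives
$$
2m^{-H}\max_{n\le qm}|X(n)-W(n)|
\ge B_m(X)^{1/2}-B_m(W)^{1/2}\ge\frac{c_3}{\log m}.
$$
As $q$ grows only like a power of $\log m$, it follows that
$\max_{n\le T}|X(n)-W(n)|$ is not $O_{\AS}(T^{H-\varepsilon})$ for any
$\varepsilon>0$.

Changing finitely many weights changes $X$ on $[0,T]$ by a quantity
$\preceq T^{1/2}$, by (\ref{var}) and (\ref{maximal}), and so preserves
this conclusion. By such a change we arrange that
$\sigma^2=\sum_k\psi_k^2=b_\alpha$, which means that $L(k)\to1$. Finally,
the proof of (\ref{reduction}) used neither (A) nor (B), so (\ref{maximal})
gives
$$
\max_{n\le T}|S(n)-\mu n-cX(n)|\preceq T^{\gamma/2}.
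$$
Since $c\ne0$ and $\gamma/2<H$, the proposition follows.
\eop

\end{document}
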